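\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\dis}{\mathcal{P}}

\title{A Short Proof of the Training Convergence of Transformers\\ for In-Context Classification of Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification of Gaussian mixtures is a basic test case for the theory of in-context learning. Shen, Zhou, Yang and Shen proved that gradient descent trains a single-layer transformer for this task at a linear rate. They also proved that, with $c$ classes and prompts of length $N$, the normalized limit is within $O(c/N)$ of the inverse covariance. We give a short proof of their theorem, including its explicit first-order coefficient. The attention layer sees the class means through an unbiased sample average. By Jensen's inequality, the loss for every prompt length therefore lies above the loss for infinite prompts. This shows at once that the minimizers exist and that they all lie in one compact set. A single Taylor expansion of the gradient then locates them. The proof treats all $c\ge2$ together and turns the original upper bound into an equality with remainder $O(N^{-2})$.
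\end{abstract}

\section{Introduction}

A trained transformer \citep{vaswani} can often solve a new task from a few labeled examples in its prompt, with its weights held fixed \citep{brown}. This is called in-context learning (ICL).

Following the experiments of \citet{garg}, much of the theory of ICL has concerned linear regression. \citet{akyurek} and \citet{oswald} exhibited weights that carry out regression algorithms. \citet{zfb} proved that gradient flow trains one layer of linear attention to a global minimum, which they computed in closed form. Appendix~\ref{app:related} discusses further work.

There are also explicit constructions for classification \citep{bai,giannou}. Training is harder to analyze here, because the cross-entropy loss offers no formula for its minimizer. \citet{shen} overcame this for mixtures of $c$ Gaussians with a common covariance $\Lambda$. Their main theorem is Theorem~3.3 for two classes and Theorem~4.3 (formally, Theorem~F.7) in general. It says that gradient descent converges linearly to a minimizer $W^*=c(\Lambda^{-1}+G)$, and it bounds $G$ by an explicit multiple of $1/N$, up to $o(1/N)$.

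Their proof, the only earlier one we know, uses five lemmas for two classes and six more for $c$ classes. It bounds the Hessian by integrating over explicit boxes and finds a minimizer by following the loss along rays. It splits the prompt into class counts and Gaussian parts and computes their mixed moments. An expansion of the loss gives a preliminary rate, $N^{-1/2}$ or $N^{-1/4}$. A second expansion, jointly in the prompt noise and the unknown $G$, improves this to $N^{-1}$.

In this work, we prove the same theorem by regarding the prompt as an unbiased measurement of the class means. This lets us use two familiar ideas about noisy covariates: unbiased noise raises a convex loss \citep{wager}, and small noise shifts the minimizer in proportion to its variance \citep{sc}. Our contributions are as follows.
\begin{itemize}
\item We compare the training loss with its infinite-prompt limit by Jensen's inequality (Lemma~\ref{lem:jensen}). This replaces both the analysis along rays and the whole preliminary rate.
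\item We keep the prompt statistic as one i.i.d.\ average and expand in its noise alone, at fixed weights (Lemma~\ref{lem:expand}). No class counts or cross terms with $G$ appear, and the only moment we evaluate is the covariance of one example. The binary theorem follows by setting $c=2$.
\item We obtain slightly more than the original statement. We identify $G$ itself up to $O(N^{-2})$, and we prove that the constant in the leading term $O(c/N)$ is independent of $c$ (Lemma~\ref{lem:c}). Bounds on the inference error follow in a few lines.
\end{itemize}
The proofs use only calculus and elementary probability. Statements in Sections~\ref{sec:binary} and~\ref{sec:multi} carry the same numbers as their counterparts in \citet{shen}.

\section{Preliminaries}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_{\max}$ for the largest absolute entry. The Hessian of a function on $\R^{d\times d}$ is a self-adjoint operator for the Frobenius inner product. The sigmoid is $\sigma(t)=1/(1+e^{-t})$, and the softmax is $\zeta(z)$, with $\zeta_k(z)=e^{z_k}/\sum_je^{z_j}$. The matrix $\Lambda\in\R^{d\times d}$ is fixed and positive definite. Constants in $O(\cdot)$ may depend on $d,\Lambda,c$, and in the inference bounds on the test means and query. They never depend on the prompt lengths.

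\subsection{Single-layer transformer}

We use the model of \citet{shen}. Examples $(x_i,y_i)_{i\le N}$ with $x_i\in\R^d$, and a query $q\in\R^d$, pass through one layer of linear attention:
\[
E=\begin{pmatrix}x_1&\cdots&x_N&q\\y_1&\cdots&y_N&0\end{pmatrix}
\ \longmapsto\
E+\frac1N\begin{pmatrix}0&0\\0&I\end{pmatrix}EE^\top\begin{pmatrix}W&0\\0&0\end{pmatrix}E .
\]
The trainable parameter is $W\in\R^{d\times d}$. The logits are the label entries of the last column, namely
\begin{equation}\label{eq:logit}
z(W)=\Big(\frac1N\sum_{i=1}^Ny_ix_i^\top\Big)Wq .
\end{equation}

\subsection{In-context learning framework}

Each prompt has its own task, that is, its own law for a pair (input, label). The examples and the query pair $(q,y)$ are drawn independently from this law, and $y$ is hidden. The model turns $z(W)$ into a distribution for a predicted label $\widehat y$. For a given task and prompt, its inference error is
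\[
\Delta=\max_{v}\big|\Prob(y=v\mid q)-\Prob(\widehat y=v)\big|,
\]
where $v$ ranges over the labels. Training prompts have $N$ examples. Test prompts have $M$, and then $M$ replaces $N$ in \eqref{eq:logit}.

\section{In-context binary classification}\label{sec:binary}

We state the binary results first, since their formulas are shorter. The labels are $\pm1$, and the model predicts $+1$ with probability $\sigma(z(W))$.

\subsection{Training procedure}

\begin{definition}
Under $\dis^b(\mu_-,\mu_+,\Lambda)$, the label is uniform on $\{\pm1\}$, and an input with label $\pm1$ has law $\normal(\mu_\pm,\Lambda)$.
\end{definition}

\begin{assumption}\label{as:b}
A training task is $\dis^b(\mu_-,\mu_+,\Lambda)$ with $\mu_-\sim\normal(0,I_d)$ and $\mu_+=\Lambda^{1/2}U\Lambda^{-1/2}\mu_-$, where $U$ is an independent, uniformly distributed orthogonal matrix.
\end{assumption}

Put $m=\mu_+-\mu_-$, $u=2(\mu_++\mu_-)$ and $\theta=m^\top\Lambda^{-1}q$. The training loss and its limit as $N\to\infty$ are
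\[
L(W)=-\E\log\sigma\big(y\,z(W)\big),\qquad
\widetilde L(W)=-\E\log\sigma\big(y\,m^\top Wq/2\big).
\]

\begin{theorem}\label{thm:b}
Let Assumption~\ref{as:b} hold and let $N\ge1$.
\begin{enumerate}
\item[(1)] The loss $L$ has a unique minimizer $W^*$. For every $W^0$ there are $0<\alpha\le l<\infty$ with $\alpha I\preceq\nabla^2L\preceq lI$ on the ball $R_W=\{W:\|W-W^*\|\le\|W^0-W^*\|\}$. For any such $\alpha,l$, and $\kappa=l/\alpha$, the iterates $W^{t+1}=W^t-\frac1l\nabla L(W^t)$ satisfy
\begin{equation}\label{eq:rate}
\|W^t-W^*\|^2\le e^{-t/\kappa}\,\|W^0-W^*\|^2\qquad(t\ge0).
\end{equation}
\item[(2)] The operator $S=4\nabla^2\widetilde L(2\Lambda^{-1})$ is invertible, and $G=W^*/2-\Lambda^{-1}$ satisfies $G=-\frac1NS^{-1}B+O(N^{-2})$, where
\begin{equation}\label{eq:Bb}
B=\E\Big[\sigma'(\theta)\big(4qq^\top+\tfrac14uu^\top\Lambda^{-1}qq^\top\big)
+\sigma''(\theta)\big(\tfrac18(u^\top\Lambda^{-1}q)^2+2q^\top\Lambda^{-1}q\big)mq^\top\Big].
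\end{equation}
In particular, $\|G\|_{\max}=\frac1N\|S^{-1}B\|_{\max}+O(N^{-2})$.
\end{enumerate}
\end{theorem}

\citet{shen} prove the last relation with ``$\le$'' and remainder $o(1/N)$. Appendix~\ref{app:binary} obtains Theorem~\ref{thm:b} as a case of Theorem~\ref{thm:m}. The idea is the same for every number of classes.

\medskip\noindent\textbf{Proof sketch for Theorem~\ref{thm:b}.}
Given the task and the query pair, $z(W)$ has mean $m^\top Wq/2$. Jensen's inequality gives $L\ge\widetilde L$, while $L(0)=\log2$. So the minimization of $L$ can be restricted to $\{\widetilde L\le\log2\}$, a set that does not depend on $N$. This set is compact, because $\widetilde L$ is strictly convex and, by Bayes' rule, stationary at $2\Lambda^{-1}$. On it, $\nabla L$ and $\nabla\widetilde L$ differ by $O(1/N)$, the bias of a smooth function of a sample mean. Hence $\nabla\widetilde L(W^*)=O(1/N)$, which forces $G=O(1/N)$. The leading term of the same equation is $SG=-B/N$. Finally, a gradient step contracts $R_W$ towards $W^*$, since the Hessian is positive definite.

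\begin{corollary}\label{cor:b}
After $T\ge2\kappa\log(N\|W^0-W^*\|)$ steps, $\widehat W=W^T$ equals $2(\Lambda^{-1}+\widehat G)$ with $\|\widehat G\|_{\max}=O(1/N)$.
\end{corollary}

\subsection{In-context inference}

\begin{assumption}\label{as:btest}
The test task is a fixed $\dis^b(\mu_-,\mu_+,\Lambda)$ with $\mu_-^\top\Lambda^{-1}\mu_-=\mu_+^\top\Lambda^{-1}\mu_+$, and the query $q\in\R^d$ is fixed.
\end{assumption}

\begin{theorem}\label{thm:btest}
Under Assumption~\ref{as:btest}, the model $\widehat W$ of Corollary~\ref{cor:b} satisfies
\[
\E\Delta\le\sigma'(\theta)\Big[|m^\top\widehat Gq|+\frac1{\sqrt M}\Big(\frac12|u^\top\Lambda^{-1}q|+\frac{2\sqrt2}{\sqrt\pi}\|\Lambda^{-1/2}q\|\Big)\Big]+O(N^{-2}+M^{-1}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:test}. The bound of \citet{shen}, of order $1/N+1/\sqrt M$, follows by estimating $|m^\top\widehat Gq|$ and $\|\Lambda^{-1/2}q\|$ entry by entry.

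\section{In-context multi-class classification}\label{sec:multi}

Now the labels are the standard basis vectors $e_1,\dots,e_c$ of $\R^c$, where $c\ge2$. The model predicts $e_k$ with probability $\zeta_k(z(W))$.

\subsection{Training procedure}

\begin{definition}
Let $\mu=(\mu_1,\dots,\mu_c)\in\R^{d\times c}$. Under $\dis^m(\mu,\Lambda)$, the label is uniform on $\{e_1,\dots,e_c\}$, and an input with label $e_k$ has law $\normal(\mu_k,\Lambda)$.
\end{definition}

\begin{assumption}\label{as:m}
A training task is $\dis^m(\mu,\Lambda)$ with $\mu_1\sim\normal(0,I_d)$ and $\mu_k=\Lambda^{1/2}U_k\Lambda^{-1/2}\mu_1$ for $k\ge2$. The $U_k$ are uniformly distributed orthogonal matrices, independent of each other and of $\mu_1$.
\end{assumption}

Put $a=\mu^\top\Lambda^{-1}q\in\R^c$. With logarithms taken entrywise, the training loss and its limit are
\[
L(W)=-\E\big[y^\top\log\zeta(z(W))\big],\qquad
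\widetilde L(W)=-\E\big[y^\top\log\zeta(\mu^\top Wq/c)\big].
\]
Define $S=c^2\nabla^2\widetilde L(c\Lambda^{-1})$ and, with $\delta_{jk}$ the Kronecker symbol,
\begin{equation}\label{eq:Bm}
\begin{split}
B=\E\Big[&\sum_{j,k}\partial_j\zeta_k(a)\big(c\delta_{jk}\,q+(c\delta_{jk}-1)a_j\mu_k\big)q^\top\\
&+\frac12\sum_{j,k,n}\partial_j\partial_n\zeta_k(a)\big(c\delta_{jn}\,q^\top\Lambda^{-1}q+(c\delta_{jn}-1)a_ja_n\big)\mu_kq^\top\Big].
\end{split}
\end{equation}

\begin{theorem}\label{thm:m}
Let Assumption~\ref{as:m} hold and let $N\ge1$.
\begin{enumerate}
\item[(1)] All of Theorem~\ref{thm:b}(1) holds for this loss. In particular, $L$ has a unique minimizer $W^*$, and gradient descent with step $1/l$ satisfies \eqref{eq:rate} from every $W^0$.
\item[(2)] The operator $S$ is invertible, and $G=W^*/c-\Lambda^{-1}$ satisfies $G=-\frac1NS^{-1}B+O(N^{-2})$. Moreover, for a constant $K$ depending only on $d$ and $\Lambda$,
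\begin{equation}\label{eq:G}
\|G\|_{\max}=\frac1N\|S^{-1}B\|_{\max}+O(N^{-2})\le\frac{Kc}N+O(N^{-2}).
\end{equation}
\item[(3)] After $T\ge2\kappa\log(N\|W^0-W^*\|)$ steps, $\widehat W=W^T$ equals $c(\Lambda^{-1}+\widehat G)$ with $\|\widehat G\|_{\max}\le(K+1)c/N+O(N^{-2})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:multi}. The coefficient $\|S^{-1}B\|_{\max}$ is the one in Theorem~F.7 of \citet{shen}.\footnote{That statement prints $2\Lambda^{-1}$ in the definition of $S$. Their Lemma~F.5, on which it rests, has $c\Lambda^{-1}$, as we do. The step $1/l$ is the one fixed in their proof.} As in that theorem, the rate $O(c/N)$ describes the leading term, and the remainder is estimated at fixed $c$. The original proof does not examine how $S^{-1}$ varies with $c$. We supply that estimate.

\subsection{In-context inference}

\begin{assumption}\label{as:mtest}
The test task is a fixed $\dis^m(\mu,\Lambda)$ in which $\mu_k^\top\Lambda^{-1}\mu_k$ is the same for all $k$, and the query $q\in\R^d$ is fixed.
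\end{assumption}

\begin{theorem}\label{thm:mtest}
Under Assumption~\ref{as:mtest}, the model $\widehat W$ of Theorem~\ref{thm:m}(3) satisfies
\[
\E\Delta\le\sum_{j=1}^c\zeta_j(a)\bigg[|\mu_j^\top\widehat Gq|+\sqrt{\frac{(c-1)a_j^2+c\,q^\top\Lambda^{-1}q}{M}}\bigg]+O(N^{-2}+M^{-1}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:test}. The weights $\zeta_j(a)$ sum to one, so the leading terms have order $c/N+\sqrt{c/M}$. This implies the rate $c^2/N+c^{3/2}/\sqrt M$ in Theorem~4.5 of \citet{shen}.\footnote{Their formal version, Theorem~G.1, is printed with the signed weights $\partial_j\zeta_k(a)$, which sum to zero over $j$. We do not claim that expression.}

\section{Conclusion}

We reproved the training theorem of \citet{shen} from the fact that linear attention forms an unbiased average of its examples. Unbiasedness and convexity confine the minimizer, and the covariance of one example determines its first-order displacement. We have not tracked how the $O(N^{-2})$ remainder depends on $c$. Softmax attention forms a ratio of averages, which is biased in general, so extending the argument to it would need a substitute for the Jensen step.

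\appendix
\section*{Appendix}
Section~\ref{app:related} reviews related work, and Sections~\ref{app:notation} and~\ref{app:useful} record standard facts. Section~\ref{app:multi} proves the main theorem. Section~\ref{app:binary} specializes it to two classes, and Section~\ref{app:test} derives the inference bounds.

\section{Related work}\label{app:related}

\textbf{Training dynamics of transformers.} The model, the theorem, the limit loss $\widetilde L$ and the formulas for $S$ and $B$ are due to \citet{shen}. So is the use of strong convexity on compact sets to obtain the linear rate. Other analyses of classification concern different regimes. \citet{fv} and \citet{yy} study the max-margin solution selected on finitely many separable training tasks. \citet{rys} derive high-dimensional asymptotics for a logistic teacher, and \citet{zc} train a layer under the supervision of a gradient descent step. \citet{gabet} analyze softmax attention on Gaussian mixtures with infinite prompts. \citet{bb} pass from infinite to finite prompts by concentration.

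\medskip\noindent\textbf{Regression with noisy covariates.} Our tools are classical, and our contribution is to reduce the theorem to them. \citet{wager} observed that unbiased feature noise adds a nonnegative penalty to the loss of a generalized linear model; see also \citet{bishop}. That is the inequality in Lemma~\ref{lem:jensen}, which we use to confine the minimizers. Small-noise expansions of the resulting bias appear in \citet{sc} and \citet{chesher}. Lemma~\ref{lem:expand} is such an expansion, proved by the delta method. The analysis of gradient descent through an averaged Hessian is a textbook argument \citep{polyak}.

\section{Additional notations}\label{app:notation}

For a one-hot label $y$, let $\ell(z,y)=\log\sum_ke^{z_k}-y^\top z$ be the cross-entropy. Its gradient in $z$ is $\zeta(z)-y$. We write $\zeta^{(r)}(z)[h]=\frac{d^r}{dt^r}\zeta(z+th)\big|_{t=0}$, which is homogeneous of degree $r$ in $h$. Differentiation gives
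\begin{equation}\label{eq:softmax}
\partial_j\zeta_k=\delta_{jk}\zeta_k-\zeta_j\zeta_k,\qquad
h^\top\nabla_z^2\ell\,h=\sum_{j<k}\zeta_j\zeta_k(h_j-h_k)^2 .
\end{equation}
Thus $\ell$ is convex and Lipschitz in $z$. Each partial derivative of $\zeta$ is a polynomial in $\zeta$, hence bounded.

\section{Useful lemmas}\label{app:useful}

\begin{lemma}\label{lem:convex}
Let $F$ be a $C^2$ function on a Euclidean space with $\nabla^2F\succ0$ everywhere and $\nabla F(x^*)=0$. Then $x^*$ is its unique minimizer, and its sublevel sets are compact and convex. On any compact convex set $R\ni x^*$ we have $\alpha I\preceq\nabla^2F\preceq lI$ for some $0<\alpha\le l<\infty$. For any such $\alpha,l$ and any $x\in R$,
\begin{equation}\label{eq:mean}
\nabla F(x)=H(x-x^*),\qquad
H=\int_0^1\nabla^2F\big(x^*+t(x-x^*)\big)\,dt,\qquad
\alpha I\preceq H\preceq lI .
\end{equation}
\end{lemma}

\begin{proof}
By strict convexity, $x^*$ is the unique minimizer, so $\beta=\min_{\|x-x^*\|=1}F(x)-F(x^*)>0$. Convexity gives $F(x)\ge F(x^*)+\beta\|x-x^*\|$ when $\|x-x^*\|\ge1$, so the sublevel sets are bounded. The constants $\alpha,l$ exist by continuity, and \eqref{eq:mean} is the fundamental theorem of calculus.
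\end{proof}

\begin{lemma}\label{lem:avg}
Let $D$ be the average of $N$ independent copies of a centered random vector $\xi$ with $\E\|\xi\|^4<\infty$. If $\Phi$ is a homogeneous polynomial of degree $r\in\{1,2,3\}$, then $\E\Phi(D)=N^{1-r}\E\Phi(\xi)$. Also $\E\|D\|^4\le3N^{-2}\E\|\xi\|^4$.
\end{lemma}

\begin{proof}
Expand multilinearly. A term in which some copy occurs exactly once has mean zero. For $r\le3$, only the $N$ diagonal terms can survive. In $\langle D,D\rangle^2$, at most $3N^2$ terms survive, and each has mean at most $N^{-4}\E\|\xi\|^4$ by H\"older's inequality.
\end{proof}

\section{Training procedure for in-context multi-class classification}\label{app:multi}

\subsection{Proof sketch}
Lemma~\ref{lem:hess} gives strict convexity, Lemma~\ref{lem:jensen} confines the minimizer, and Lemma~\ref{lem:expand} compares the two gradients. We then apply \eqref{eq:mean} twice: to the training loss for the linear rate, and to the limit loss for the expansion of $G$. Lemma~\ref{lem:c} serves only to make $K$ independent of $c$.

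\subsection{Notations}
Put $V=W/c$, and let $P=(p_1,\dots,p_c)=\frac cN\sum_{i=1}^Nx_iy_i^\top$. The two losses become
\[
f_N(V)=L(cV)=\E\,\ell(P^\top Vq,y),\qquad
f(V)=\widetilde L(cV)=\E\,\ell(\mu^\top Vq,y),
\]
and $S=\nabla^2f(\Lambda^{-1})$. All the data have moments of every order, and the derivatives of $\zeta$ are bounded. We may therefore differentiate under the expectations below as often as we like. We use three properties of the data.

\medskip\noindent\emph{The prompt is unbiased.} Given $(\mu,q,y)$, the matrix $D=P-\mu$ is the average of $N$ independent copies of the centered matrix $\xi=c\,x_1y_1^\top-\mu$. Since $y_1$ is uniform and one-hot, the columns of $\xi$ satisfy
\begin{equation}\label{eq:cov}
\E[\xi_k\xi_j^\top\mid\mu,q]=c\delta_{jk}\Lambda+(c\delta_{jk}-1)\mu_k\mu_j^\top .
\end{equation}
In particular $\E\|D\|^2=O(1/N)$, which confirms that $L\to\widetilde L$ pointwise.

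\medskip\noindent\emph{The posterior is a softmax.} Let $g_k$ be the density of $\normal(\mu_k,\Lambda)$, and let $\bar g=\frac1c\sum_kg_k$ be the density of $q$ given $\mu$. The numbers $\mu_k^\top\Lambda^{-1}\mu_k$ are all equal, so
\begin{equation}\label{eq:bayes}
\Prob(y=e_k\mid\mu,q)=\frac{g_k(q)}{c\,\bar g(q)}=\zeta_k(a).
\end{equation}

\noindent\emph{The means differ in every direction.} For $j<k$ and nonzero $Z\in\R^{d\times d}$,
\begin{equation}\label{eq:nondeg}
\Prob\big(Z^\top(\mu_j-\mu_k)\ne0\big)>0 .
\end{equation}
Otherwise the symmetry $U_k\mapsto-U_k$ would also give $Z^\top(\mu_j+\mu_k)=0$, and so $Z^\top\mu_k=0$, almost surely. This is impossible, because $\mu_k$ is a nondegenerate Gaussian given $U_k$.

\subsection{Lemmas}

\begin{lemma}\label{lem:hess}
The Hessians of $f_N$ and $f$ are positive definite everywhere.
\end{lemma}

\begin{proof}
By \eqref{eq:softmax}, with $\zeta$ evaluated at $P^\top Vq$,
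\begin{equation}\label{eq:hess}
\langle Z,\nabla^2f_N(V)Z\rangle=\sum_{j<k}\E\Big[\zeta_j\zeta_k\big((p_j-p_k)^\top Zq\big)^2\Big].
\end{equation}
If this vanishes, then $(p_1-p_2)^\top Zq=0$ almost surely. Averaging over the examples gives $(\mu_1-\mu_2)^\top Zq=0$. Since $q$ has a density given $\mu$, we get $Z^\top(\mu_1-\mu_2)=0$ almost surely, and $Z=0$ by \eqref{eq:nondeg}. For $f$, replace $P$ by $\mu$.
\end{proof}

\begin{lemma}\label{lem:jensen}
We have $\nabla f(\Lambda^{-1})=0$. The set $\Omega=\{V:f(V)\le\log c\}$ is compact and convex and contains $\Lambda^{-1}$. For every $N\ge1$, the loss $f_N$ has a unique minimizer $V^*$, and $V^*\in\Omega$.
\end{lemma}

\begin{proof}
By \eqref{eq:bayes}, $\nabla f(\Lambda^{-1})=\E[\mu(\zeta(a)-y)q^\top]=0$. Since $f(0)=\log c$, Lemma~\ref{lem:convex} shows that $\Omega$ is compact and convex and contains $0$ and $\Lambda^{-1}$.

The function $P\mapsto\ell(P^\top Vq,y)$ is convex, and $\E[P\mid\mu,q,y]=\mu$. Jensen's inequality gives $f_N\ge f$, so
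\[
f_N(V)\ge f(V)>\log c=f_N(0)\qquad\text{for all }V\notin\Omega .
\]
A minimizer of $f_N$ over $\Omega$ is thus a global minimizer. It is unique by Lemma~\ref{lem:hess}.
\end{proof}

\begin{lemma}\label{lem:expand}
There is a smooth function $A$, independent of $N$, with $A(\Lambda^{-1})=B$ and
\[
\nabla f_N(V)=\nabla f(V)+\frac{A(V)}N+O(N^{-2})\qquad\text{uniformly for }V\in\Omega .
\]
\end{lemma}

\begin{proof}
Put $s=\mu^\top Vq$ and $h=D^\top Vq$. The label terms of the two gradients cancel, since $\E[Dyq^\top]=0$. Hence
\[
\nabla f_N(V)-\nabla f(V)=\E[Xq^\top],\qquad
X=\mu\big(\zeta(s+h)-\zeta(s)\big)+D\,\zeta(s+h).
\]
Expand $\zeta$ at $s$, to third order in the first summand and to second order in the other. This gives $X=\Phi_1(D)+\Phi_2(D)+\Phi_3(D)+\rho$, where
\[
\Phi_r(D)=\frac{\mu\,\zeta^{(r)}(s)[h]}{r!}+\frac{D\,\zeta^{(r-1)}(s)[h]}{(r-1)!},\qquad
\|\rho\|\le C\big(\|\mu\|\|q\|^4+\|q\|^3\big)\|D\|^4,
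\]
with one constant $C$ for all $V\in\Omega$. Given $(\mu,q)$, each $\Phi_r$ is a homogeneous polynomial of degree $r$ in $D$. Apply Lemma~\ref{lem:avg} conditionally on $(\mu,q)$. Then $\Phi_1$ contributes zero to $\E[Xq^\top]$, while $\Phi_3$ and $\rho$ contribute $O(N^{-2})$ uniformly on $\Omega$. The term $\Phi_2$ contributes exactly $A(V)/N$, where
\begin{equation}\label{eq:A}
A(V)=\E\Big[\Big(\xi\,\zeta^{(1)}(s)[b]+\tfrac12\mu\,\zeta^{(2)}(s)[b]\Big)q^\top\Big],\qquad b=\xi^\top Vq .
\end{equation}
At $V=\Lambda^{-1}$ we have $s=a$, and \eqref{eq:cov} gives
\begin{align*}
\E[\xi_kb_j\mid\mu,q]&=c\delta_{jk}\,q+(c\delta_{jk}-1)a_j\mu_k,\\
\E[b_jb_n\mid\mu,q]&=c\delta_{jn}\,q^\top\Lambda^{-1}q+(c\delta_{jn}-1)a_ja_n .
\end{align*}
Substituting these into \eqref{eq:A} yields \eqref{eq:Bm}.
\end{proof}

\begin{lemma}\label{lem:c}
$\|S^{-1}B\|\le Kc$, where $K$ depends only on $d$ and $\Lambda$.
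\end{lemma}

\begin{proof}
Here $K_1,K_2,\gamma$ are positive constants depending only on $d$ and $\Lambda$. The law of $Y=1+\|\mu_1\|+\|q-\mu y\|$ does not depend on $c$, and $\|q\|$ and all $\|\mu_k\|$ are at most $K_1Y$. By \eqref{eq:softmax} and the product rule, $\sum_{j,k}|\partial_j\zeta_k|\le2$ and $\sum_{j,k,n}|\partial_j\partial_n\zeta_k|\le6$. So \eqref{eq:Bm} gives $\|B\|\le K_2\,c\,\E Y^6$.

For $S$, use \eqref{eq:hess} with $\mu$ in place of $P$ and $V=\Lambda^{-1}$, and integrate $q$ against its density $\bar g$. Since $\bar g\le g_{\max}=\det(2\pi\Lambda)^{-1/2}$, equation \eqref{eq:bayes} gives $\zeta_j\zeta_k\,\bar g\ge g_jg_k/(c^2g_{\max})$. Therefore
\[
\langle Z,SZ\rangle\ge\frac1{c^2g_{\max}}\sum_{j<k}Q_{jk}(Z),\qquad
Q_{jk}(Z)=\E\int g_j(x)g_k(x)\big((\mu_j-\mu_k)^\top Zx\big)^2dx .
\]
Each form $Q_{jk}$ is positive definite by \eqref{eq:nondeg} and is determined by the law of $(\mu_j,\mu_k)$. There are at most two such laws, for $j=1$ and for $j>1$, and neither depends on $c$. Hence $Q_{jk}(Z)\ge\gamma\|Z\|^2$ for all $j<k$. There are at least $c^2/4$ pairs, so $S\succeq\frac{\gamma}{4g_{\max}}I$.
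\end{proof}

\subsection{Proof of Theorem~\ref{thm:m}}

\begin{proof}
(1) By Lemmas~\ref{lem:hess} and~\ref{lem:jensen}, $L$ has a positive definite Hessian and the unique minimizer $W^*=cV^*$. Apply Lemma~\ref{lem:convex} to $L$ on $R_W$. If $W^t\in R_W$, then
\[
W^{t+1}-W^*=(I-H/l)(W^t-W^*),\qquad 0\preceq I-H/l\preceq(1-1/\kappa)I .
\]
By induction the iterates stay in $R_W$, and $\|W^t-W^*\|\le(1-1/\kappa)^t\|W^0-W^*\|$. This implies \eqref{eq:rate}.

(2) Apply Lemma~\ref{lem:convex} to $f$ on $\Omega$, at the point $V^*=\Lambda^{-1}+G$. It gives $\nabla f(V^*)=HG$ with $H=\int_0^1\nabla^2f(\Lambda^{-1}+tG)\,dt$. Neither $f$ nor $\Omega$ depends on $N$, so $H^{-1}=O(1)$. By Lemma~\ref{lem:expand},
\begin{equation}\label{eq:key}
0=\nabla f_N(V^*)=HG+\frac{A(V^*)}N+O(N^{-2}).
\end{equation}
Since $A$ is bounded on $\Omega$, we get $G=O(1/N)$. Since $\nabla^2f$ and $A$ are Lipschitz on $\Omega$, it follows that $H=S+O(1/N)$ and $A(V^*)=B+O(1/N)$. So \eqref{eq:key} reads $SG=-B/N+O(N^{-2})$. The operator $S$ is invertible by Lemma~\ref{lem:hess}, and Lemma~\ref{lem:c} gives \eqref{eq:G}.

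(3) By \eqref{eq:rate}, $\|W^T-W^*\|\le1/N$. Thus $\|\widehat G-G\|_{\max}\le1/(cN)$, and \eqref{eq:G} applies.
\end{proof}

\section{Training procedure for in-context binary classification}\label{app:binary}

\begin{proof}[Proof of Theorem~\ref{thm:b} and Corollary~\ref{cor:b}]
Take $c=2$ and $\mu=(\mu_-,\mu_+)$, and put $w=e_2-e_1$. A one-hot label $y$ corresponds to the sign $w^\top y$, and
\begin{equation}\label{eq:two}
\zeta(z)=e_1+\sigma(w^\top z)\,w,\qquad \mu w=m,\qquad w^\top a=\theta .
\end{equation}
The losses of Sections~\ref{sec:binary} and~\ref{sec:multi} are then the same functions of $W$, so Theorem~\ref{thm:m} applies. It remains to rewrite $B$. With the uniform sign $\tau=w^\top y_1$ and the independent noise $\varepsilon=x_1-\mu y_1\sim\normal(0,\Lambda)$,
\begin{equation}\label{eq:xiw}
\xi w=2\tau x_1-m=\tfrac12\tau u+2\tau\varepsilon .
\end{equation}
Given $(\mu,q)$, this vector has covariance $\Sigma=\frac14uu^\top+4\Lambda$. By \eqref{eq:A} and \eqref{eq:two},
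\[
B=\E\Big[\sigma'(\theta)\,\Sigma\Lambda^{-1}qq^\top+\tfrac12\sigma''(\theta)\,(q^\top\Lambda^{-1}\Sigma\Lambda^{-1}q)\,mq^\top\Big],
\]
which is \eqref{eq:Bb}.
\end{proof}

\section{In-context inference}\label{app:test}

\begin{proof}[Proof of Theorems~\ref{thm:btest} and~\ref{thm:mtest}]
Define $D$ as in Section~\ref{app:multi}, from the $M$ test examples. Equations \eqref{eq:cov} and \eqref{eq:bayes} hold for the test task. The true label has distribution $\zeta(a)$, and the model outputs $\zeta(a+h)$, where
\[
h=\mu^\top\widehat Gq+D^\top\Lambda^{-1}q+D^\top\widehat Gq .
\]
Since $\widehat G=O(1/N)$ and $\E\|D\|^2=O(1/M)$, both $\E\|h\|^2$ and $\E\|D^\top\widehat Gq\|$ are $O(N^{-2}+M^{-1})$. Taylor's theorem gives
\[
\E\Delta=\E\big\|\zeta^{(1)}(a)[\mu^\top\widehat Gq+D^\top\Lambda^{-1}q]\big\|_{\max}+O(N^{-2}+M^{-1}).
\]
By \eqref{eq:softmax}, $|\partial_j\zeta_k|\le\zeta_j$ for all $k$. By \eqref{eq:cov}, the $j$-th entry of $D^\top\Lambda^{-1}q$ has second moment $((c-1)a_j^2+c\,q^\top\Lambda^{-1}q)/M$. The triangle and Cauchy--Schwarz inequalities now give Theorem~\ref{thm:mtest}.

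For $c=2$, equation \eqref{eq:two} turns the leading term into $\sigma'(\theta)\,\E|m^\top\widehat Gq+(Dw)^\top\Lambda^{-1}q|$. By \eqref{eq:xiw}, $Dw=\frac12\bar\tau u+\nu$, where $\bar\tau$ is an average of $M$ independent uniform signs and $\nu\sim\normal(0,4\Lambda/M)$. Theorem~\ref{thm:btest} follows from $\E|\bar\tau|\le M^{-1/2}$ and $\E|\nu^\top\Lambda^{-1}q|=2\sqrt{2/(\pi M)}\,\|\Lambda^{-1/2}q\|$.
\end{proof}

\end{document}
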